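# $U$-statistics as $V$-statistics: The Sharp Cost of Sampling with Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Mentch and Hooker analyze $V$-statistics of growing degree by rewriting them as $U$-statistics. We study the converse. Given a $U$-statistic on $n$ observations with a bounded kernel of degree $m\le n/2$, how large must $k$ be for it to equal a $V$-statistic of degree $k$ whose kernel has bounded variance? We prove that the answer is of order
$$m+n\log\Big(1+\frac{m^2}{n^{3/2}}\Big)\frac{\log n}{\log (n/m)},$$
which runs through the four regimes $m$, $m^2/\sqrt n$, $n\log n$ and $n\log^2 n$. For $1\ll m\ll k\ll n$, the worst-case second moment of the new kernel is $\exp\{(2+o(1))m^4/(nk^2)+o(1)\}$. We also show that a bootstrap sample, observed without its indices, is worth $n^{3/4}$ independent observations in the worst case.

*Keywords:* $U$-statistics, $V$-statistics, bootstrap, ensemble methods.

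## 1. Introduction

This paper determines when an average over subsamples drawn without replacement can be reproduced by an average over resamples drawn with replacement. For data $z=(z_1,\dots,z_n)$ and symmetric kernels $h$ and $g$ of degrees $m$ and $k$, the two averages are
$$U_h(z)=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(z_{i_1},\dots,z_{i_m}),\qquad V_g(z)=n^{-k}\sum_{i_1,\dots,i_k}g(z_{i_1},\dots,z_{i_k}).$$
When the kernel is a base learner, these are the subsampled and the bagged ensemble. Inference for random forests has motivated a theory in which the degree grows with $n$ [11, 13, 15].

Zhou, Mentch and Hooker [17] connect the two statistics in two ways. Extending Shieh [14], they show that $U_h$ and $V_h$ have the same limit when the degree is $o(n^{1/4})$. They then show that any $V$-statistic of degree $k\le n$ is exactly a $U$-statistic of degree $k$. Their composite kernel is a convex combination of values of the original one, so this reduction increases neither the degree nor the range.

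We ask what the reverse reduction costs. An algebraic inverse exists, but its weights have both signs and can be exponentially large. The size of the kernel matters, because an ensemble of $B$ resamples has Monte Carlo variance equal to the kernel variance divided by $B$. The question is therefore how far the degree must be raised to keep that variance bounded.

The difficulty is that a kernel sees values and not indices. It cannot tell one observation drawn twice from two tied observations. If indices are supplied, or ties are ruled out in advance, repeated draws can simply be discarded. We require the identity $V_g=U_h$ on every data set, just as the identity in [17] holds on every data set.

We make three contributions. We find the required degree up to absolute constants for all $m\le n/2$. We compute the second moment of the new kernel, with its exact constant, through the transition at $k\asymp m^2/\sqrt n$. Finally, we show that for $m\le n^{1-\gamma}$ the same threshold governs all estimators, biased or not, under i.i.d. sampling.

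Section 2 fixes notation and reviews earlier work. Section 3 states the representation theorems, and Section 4 gives their consequences for i.i.d. data. Section 5 lists open questions. All proofs are in the Appendix.

## 2. Related Work on the Two Sampling Schemes

Observations lie in $\mathbb R^d$ and kernels are Borel functions. We write $\mathbb E_*$ and $\operatorname{Var}_*$ for moments over $k$ draws with replacement from a fixed data set, so that $V_g=\mathbb E_*g$. We say that $g$ *represents* $U_h$ if $V_g(z)=U_h(z)$ for all $z$. The kernel $g$ may depend on $n$. Symmetrizing $g$ preserves $V_g$ and does not increase $\mathbb E_*g^2$, so we do so without comment. The falling factorial is $(n)_m$, and $C$ denotes an absolute constant that may change from line to line.

The algebraic relation between $U$- and $V$-statistics is classical [10]. We use it in the following form. For a permutation $\sigma$ of $\{1,\dots,m\}$, let $\operatorname{cyc}(\sigma)$ be its number of cycles, and let $\bar\sigma(a)$ be the least element of the cycle containing $a$.

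**Lemma 2.1.** *Let $m\le n$ and $|h|\le1$. The kernel*
$$\psi(z_1,\dots,z_m)=\frac1{(n)_m}\sum_\sigma \operatorname{sgn}(\sigma)\,n^{\operatorname{cyc}(\sigma)}\,h(z_{\bar\sigma(1)},\dots,z_{\bar\sigma(m)})$$
*represents $U_h$, and $|\psi|\le (n+m-1)_m/(n)_m$. For $k\ge m$, let $\psi_k$ be the average of $\psi$ over all ordered $m$-tuples of distinct positions among $k$ arguments. Then $\psi_k$ represents $U_h$. If $k\le n$, it is the only symmetric kernel of degree $k$ that does.*

This bound on $\psi$ is exponential in $m^2/n$, so it is useful only for $m=O(\sqrt n)$. Direct coupling of the two sampling schemes stops at the same point [5]. To our knowledge, comparisons beyond it restrict either the data or the statistic. Diaconis and Freedman [4] restrict the number of distinct values; see [7] for recent entropy bounds. Buja and Stuetzle [3] and Friedman and Hall [6] match the two kinds of bagging for low-order or smooth statistics. Wu and Yang [16] compare sampling models for the problem of counting distinct elements. We know of no earlier sharp result for arbitrary bounded kernels.

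Several of our tools are borrowed. The lower bounds use the chi-squared method with paired perturbations, as in Paninski [12]. The case $c=1$ of (10) below is essentially the familiar collision bound; compare [12, 16]. The idea of exploiting the integrality of multiplicities appears in [16]. Lemma A.1 is the Poisson–Charlier isometry, written in the complex Gaussian form of Bargmann [1]. Our main new step is an upper bound that holds for every kernel.

## 3. Representation As $V$-statistics

Define the cost of the reverse reduction by
$$\Gamma(n,m,k)=\sup_{|h|\le1}\ \inf_{g}\ \sup_z\ \mathbb E_*g^2,$$
where $h$ has degree $m$ and $g$ ranges over kernels of degree $k$ that represent $U_h$. Taking $h\equiv1$ shows that $\Gamma\ge1$.

### 3.1. The Required Degree

Put
$$K=K(n,m)=m+n\log\Big(1+\frac{m^2}{n^{3/2}}\Big)\frac{\log n}{\log(n/m)}.$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for all $1\le m\le n/2$.*

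*(a) If $k\ge CK$ and $|h|\le1$, some kernel $g$ of degree $k$ represents $U_h$ and satisfies $\operatorname{Var}_*g\le CK/k$ on every data set.*

*(b) There is a kernel $h$ with values $\pm1$ such that, for $k<K/C$, no kernel $g$ of degree $k$ satisfies both $|V_g-U_h|\le1/4$ and $\mathbb E_*g^2\le2$ on every data set.*

*In particular, the least $k$ with $\Gamma(n,m,k)\le2$ is of order $K$.*

For fixed $\gamma>0$, the theorem gives the following orders.

| Degree of the $U$-statistic | Degree needed by the $V$-statistic |
|---|---|
| $m\le\sqrt n$ | $m$ |
| $\sqrt n\le m\le n^{3/4}$ | $m^2/\sqrt n$ |
| $n^{3/4+\gamma}\le m\le n^{1-\gamma}$ | $n\log n$ |
| $\gamma n\le m\le n/2$ | $n\log^2n$ |

*Remark.* Truncating the kernel in (a) to $[-1,1]$ gives a $V$-statistic within $\sqrt{CK/k}$ of $U_h$ on every data set. By (b), $K$ is therefore also the right order for uniform approximation by kernels with the same range as $h$.

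The proof of (a) attaches to each observed value a signed, unbiased estimate of the law of the number of its copies in a subsample. These estimates are multiplied together and integrated against $h$. The product can have exponentially large total variation. However, most of its fluctuation falls on outcomes that a true subsample would often produce, and that part costs nothing in mean square (Lemma A.2). We pay only for rare or impossible outcomes, such as two copies of a value that occurs once.

### 3.2. The Variance at the Threshold

For $k\le n$ the representing kernel is unique, and its size can be determined much more precisely.

**Theorem 3.2.** *If $m\to\infty$, $m/k\to0$ and $k/n\to0$, then*
$$\log\Gamma(n,m,k)=(2+o(1))\frac{m^4}{nk^2}+o(1).$$
*This value is attained, to the same accuracy, on any data set without ties by the kernel $h=(-1)^{m-D}$, where $D$ is the number of distinct arguments.*

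Thus if $\sqrt n\ll m\ll n^{3/4}$ and $k\sim a\,m^2/\sqrt n$, then $\Gamma\to e^{2/a^2}$.

### 3.3. The Role of Negative Weights

The composite kernel of [17] amounts to simulating one sampling scheme from the other, which is a comparison of experiments in the sense of Blackwell [2]. The sublinear degrees in Theorem 3.1 cannot be reached that way.

**Proposition 3.3.** *Fix $\gamma>0$ and let $n^{1/2+\gamma}\le m\le n/2$. Suppose a randomized rule turns $k$ draws with replacement into $m$ points whose law, for every data set, is within total variation distance $1/2$ of a subsample without replacement. Then $k\ge c_\gamma n\log n$ for large $n$, where $c_\gamma>0$.*

For example, let $m=n^{2/3}$. Simulating one subsample takes at least order $n\log n$ draws, yet the mean of any bounded function of it can be estimated without bias, and with bounded variance, from $O(n^{5/6})$ draws.

## 4. Consequences for I.I.D. Data

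Now let $Z_1,\dots,Z_n$ be i.i.d. from $F$, and put $\theta=\mathbb E h(Z_1,\dots,Z_m)$.

### 4.1. Incomplete Ensembles

Let $V_{g,B}$ be the average of $g$ over $B$ independent resamples.

**Corollary 4.1.** *Let $|h|\le1$ and let $g$ be as in Theorem 3.1(a). If $(U_h-\theta)/\sigma_n$ converges in distribution and $B\sigma_n^2\to\infty$, then $(V_{g,B}-\theta)/\sigma_n$ has the same limit.*

Indeed, $\mathbb E(V_{g,B}-U_h)^2\le CK/(kB)\le1/B$. No bias is introduced, and the degree is not restricted to $o(n^{1/4})$.

### 4.2. What a Bootstrap Sample Is Worth

Suppose we know $n$ but observe only the values of $k$ draws with replacement from $Z_1,\dots,Z_n$. Define
$$R(n,m,k)=\sup_{|h|\le1}\ \inf_{\hat\theta}\ \sup_F\ \mathbb E(\hat\theta-\theta)^2 .$$
The estimator $\hat\theta=0$ shows that $R\le1$.

**Theorem 4.2.** *Fix $\gamma>0$, and let $n\to\infty$ with $m\le n^{1-\gamma}$. If $k/K\to\infty$, then $R\to0$. If $k/K\to0$, then $R\to1$. In particular, for a bootstrap sample,*
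$$R(n,m,n)\to\begin{cases}0,& m/n^{3/4}\to0,\\ 1,& m/n^{3/4}\to\infty.\end{cases}$$

With $N$ independent observations, every bounded parameter of degree $o(N)$ can be estimated consistently. By this measure a bootstrap sample is worth $n^{3/4}$ observations, although it contains about $0.632n$ of the original ones.

## 5. Conclusion

A $V$-statistic can be turned into a $U$-statistic at no cost. The reverse reduction costs a constant factor in degree up to $m\asymp\sqrt n$, and a sublinear degree suffices exactly when $m=o(n^{3/4})$.

We have not treated $m>n/2$, or found the constant in Theorem 3.2 when $k\asymp n$. We also do not know whether the second logarithm at $m\asymp n$ is needed if agreement is required only with high probability under i.i.d. sampling. Finally, our kernels, like the composite kernel of [17], are sums of very many evaluations of $h$, and we make no claim that they can be computed efficiently.

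## Appendix A: Proofs

We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm of a vector or tensor.

### A.1. Proof of Lemma 2.1

The indicator that $i_1,\dots,i_m$ are distinct equals
$$\det\big(1\{i_a=i_b\}\big)_{a,b}=\sum_\sigma\operatorname{sgn}(\sigma)\,1\{i\text{ is constant on each cycle of }\sigma\}.$$
Multiplying by $h(z_{i_1},\dots,z_{i_m})/(n)_m$ and summing over $i$ gives $U_h=V_\psi=V_{\psi_k}$. The bound follows from $\sum_\sigma n^{\operatorname{cyc}(\sigma)}=(n+m-1)_m$.

For uniqueness we use a standard interpolation fact.

**(I)** A polynomial of degree at most $n$ on the hyperplane $\{w\in\mathbb R^r:\sum w_i=n\}$ is determined by its values at the nonnegative integer points.

Indeed, the products $\prod_i\binom{w_i}{\alpha_i}$ with $\sum\alpha_i=n$ form a Lagrange basis.

Suppose $g$ is symmetric, $k\le n$ and $V_g\equiv0$. On data taking the values $v_1,\dots,v_r$, the statistic $V_g$ is a homogeneous polynomial of degree $k$ in the multiplicities. It vanishes on the hyperplane by (I), and hence everywhere. Its coefficients are positive multiples of the values of $g$, so $g=0$. ∎

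### A.2. Tools for the Upper Bounds

For Theorem 3.1(a), it suffices to find a representing kernel of some degree $k_0\le CK$ with $\sup_z\mathbb E_*g^2\le C$. Averaging it over $\lfloor k/k_0\rfloor$ disjoint blocks of arguments then gives the stated variance. Lemma 2.1 handles bounded $n$, so we assume $n$ is large.

Fix $\lambda>0$. Let $\Phi(w)=\sum_\alpha\Phi_\alpha w^\alpha$ be a finite real linear combination of functions $w^\beta e^{s\cdot w}$ with $s\in\mathbb R^r$. For a vector $y$ of nonnegative integers, define
$$\hat\Phi(y)=\sum_\alpha\Phi_\alpha\prod_i(y_i)_{\alpha_i}\lambda^{-\alpha_i}.$$

**Lemma A.1.** *Let $Y_i\sim\mathrm{Poi}(\lambda c_i)$ be independent. Let $\delta_i$ be independent rotation-invariant complex Gaussians with $\mathbb E|\delta_i|^2=c_i/\lambda$. Then $\mathbb E\hat\Phi(Y)=\Phi(c)$ and*
$$\mathbb E\hat\Phi(Y)^2=\mathbb E|\Phi(c+\delta)|^2=\sum_\alpha\frac{(\partial^\alpha\Phi(c))^2}{\alpha!}\Big(\frac c\lambda\Big)^\alpha .$$

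*Proof.* If $\Phi_s(w)=e^{s\cdot w}$, then $\hat\Phi_s(y)=\prod_i(1+s_i/\lambda)^{y_i}$, which has mean $\Phi_s(c)$. Both $\mathbb E\hat\Phi_s(Y)\hat\Phi_{s'}(Y)$ and $\mathbb E\,\Phi_s(c+\delta)\overline{\Phi_{s'}(c+\delta)}$ equal $\exp\sum_ic_i(s_i+s_i'+s_is_i'/\lambda)$. Differentiate in $s$ and $s'$ and take linear combinations. The series follows from the orthogonality of the monomials $\delta^\alpha$. ∎

**Lemma A.2.** *Let $0<\eta\le1$. Let $W^1,\dots,W^r$ be independent real random vectors indexed by a finite set $\mathcal J$. Suppose the coordinates of each $W^i$ sum to one, and its mean $b^i$ is a probability vector. Suppose also that there are nonnegative numbers $\alpha^i_j,\beta^i_j$ with*
$$\operatorname{sd}(W^i_j)\le\alpha^i_j+\beta^i_j,\qquad\sum_j\frac{(\alpha^i_j)^2}{b^i_j}\le\frac\eta2,\qquad\sum_j\beta^i_j\le\beta,$$
*where $0/0=0$. Then for every $f:\mathcal J^r\to[-1,1]$,*
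$$\mathbb E\Big(\sum_{j\in\mathcal J^r}f(j)\prod_iW^i_{j_i}\Big)^2\le\exp\{4(1+\eta)r\beta^2\}.$$

*Proof.* Consider one vector $W$ and any $f:\mathcal J\to\mathbb R$. Put $\bar f=\sum_jb_jf_j$. Since $\sum_jW_j=1$,
$$\operatorname{sd}\Big(\sum_jW_jf_j\Big)\le\sum_j(\alpha_j+\beta_j)|f_j-\bar f|.$$
Use $(x+y)^2\le(1+1/\eta)x^2+(1+\eta)y^2$ and the Cauchy–Schwarz inequality to get
$$\operatorname{Var}\Big(\sum_jW_jf_j\Big)\le\sum_jb_j(f_j-\bar f)^2+2(1+\eta)\beta\sum_j\beta_j(f_j^2+\bar f^2).$$
Adding $\bar f^2$ and using $\bar f^2\le\sum_jb_jf_j^2$, we obtain
$$\mathbb E\Big(\sum_jW_jf_j\Big)^2\le\sum_j\nu_jf_j^2,\qquad\nu_j=b_j+2(1+\eta)\beta(\beta_j+\beta b_j).$$
The measure $\nu$ does not depend on $f$ and has mass at most $1+4(1+\eta)\beta^2$. Apply this inequality to one vector at a time, conditionally on the remaining ones. The resulting bound is $\int f^2\,d(\nu^1\otimes\dots\otimes\nu^r)$. ∎

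**The basic weights.** Choose $p\in[m/n,1/2]$, and put $q=1-p$ and $t=p/q$. For complex $w$, let
$$b_w(j)=\binom wjp^jq^{w-j}.$$
We take $\mathcal J=\{0,\dots,n,\star\}$, regard $\star$ as larger than $n$, and set
$$b_w(\star)=1-\sum_{j\le n}b_w(j)=(n+1)\int_0^pb^{(s)}_w(n+1)\,\frac{ds}s.\tag{1}$$
Here $b^{(s)}$ has $s$ in place of $p$, and the second equality follows by differentiating in $p$. For an integer $0\le w\le n$, the vector $b_w$ is the $\mathrm{Bin}(w,p)$ law.

Let $A_j(y)$ be the transform in Lemma A.1 of $w\mapsto b_w(j)$. Then $\sum_jA_j=1$, and $A(0)$ is the point mass at $0$. For $Y\sim\mathrm{Poi}(\lambda c)$,
$$\mathbb EA_j(Y)=b_c(j),\qquad\|A_j(Y)\|=\|b_{c+\delta}(j)\|,\qquad\operatorname{sd}A_j(Y)=\|b_{c+\delta}(j)-b_c(j)\|.\tag{2}$$
We write $\rho=|\delta|$. We will repeatedly use the binomial series bound
$$\binom{N+\rho}Nx^N\le(1-x)^{-\rho-1},\qquad0\le x<1.\tag{3}$$

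Let $\kappa=\mathbb P(\mathrm{Bin}(n,p)\ge m)$. Since $m$ is a median of $\mathrm{Bin}(n,m/n)$, we have $\kappa\ge1/2$. For a multiset $S$ of size between $m$ and $n$, let $\tilde h(S)$ be $\kappa^{-1}$ times the $U$-statistic of $h$ on $S$. Put $\tilde h(S)=0$ for all other sizes.

Given points $v_1,\dots,v_r$, not necessarily distinct, let $v^j$ be the multiset with $j_i$ copies of $v_i$. Define
$$T(w)=\sum_{j\in\mathcal J^r}\tilde h(v^j)\prod_ib_{w_i}(j_i),$$
where terms containing $\star$ are zero. Keeping each observation independently with probability $p$ shows that
$$T(w)=U_h(v^w)\quad\text{for nonnegative integers }w_i\text{ with sum }n.\tag{4}$$

### A.3. The Upper Bound in Theorem 3.2, and Theorem 3.1(a) for $m\le n^{3/4}$

Take $g=\psi_k$ with $k>m$. Put $\lambda=(k-m)/n$, $r=n$ and $v_i=z_i$.

*Step 1: passing to Poisson counts.* Regard $g$ as a function of $k$ independent uniform indices. Let $g_d\in(\mathbb R^n)^{\otimes d}$ be its Hoeffding components, which vanish for $d>m$. Then
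$$\mathbb E_*g^2=\sum_d\binom kdn^{-d}|g_d|^2.$$
If $\sum u_i=0$, the mean of $g$ under index weights $(1+u_i)/n$ is $\sum_d\binom kdn^{-d}\langle g_d,u^{\otimes d}\rangle$. By (4) and (I), this equals $T(\mathbf 1+u)$. Indeed, $T$ is a polynomial of degree at most $n$ on the hyperplane, where the factor $q^{\sum w_i}$ is constant.

Hence $\binom kdn^{-d}g_d$ is the orthogonal projection of $\nabla^dT(\mathbf 1)/d!$ onto $(\mathbf 1^\perp)^{\otimes d}$. Since $(k)_d\ge(n\lambda)^d$ for $d\le m$, Lemma A.1 gives
$$\mathbb E_*g^2\le\sum_{d\le m}\frac{n^d|\nabla^dT(\mathbf 1)|^2}{d!\,(k)_d}\le\mathbb E\Big(\sum_j\tilde h(z^j)\prod_iA_{j_i}(Y_i)\Big)^2,\tag{5}$$
where the $Y_i$ are i.i.d. $\mathrm{Poi}(\lambda)$. This holds whether or not the data have ties.

*Step 2: the weights at $c=1$.* Suppose $p\le\min(1/4,\lambda)$. The variable $\lambda\rho^2$ is standard exponential, so $\|\rho^ae^{4p\rho}\|\le C\lambda^{-a/2}$ for $0\le a\le3$.

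For $j=0,1$ we have $|b_{1+\delta}(j)-b_1(j)|\le2p\rho e^{2p\rho}$. Taking $\alpha_j=\operatorname{sd}A_j$ for these two indices gives
$$\sum_{j\le1}\alpha_j^2/b_1(j)\le Cp/\lambda .$$
For all other indices take $\beta_j=\|A_j\|$. We have
$$|b_{1+\delta}(2)|\le\frac{p^2}{2q}\rho(1+\rho)e^{2p\rho}.$$
For $j\ge3$ we have $\big|\binom{1+\delta}j\big|\le(1+\rho)^3\binom{j-2+\rho}{j-3}/(j)_3$. By (3),
$$|b_{1+\delta}(j)|\le Cp^3(1+\rho)^3e^{4p\rho}/(j)_3.$$
By (1), the same bound without the factor $1/(j)_3$ holds for $\star$. Therefore $\beta=\sum_j\beta_j$ satisfies
$$\beta\le Cp^2(1+1/\lambda),\qquad\text{and}\qquad\beta\le(1+o(1))\frac{p^2}{\sqrt2\,\lambda}\quad\text{if }\lambda\to0.\tag{6}$$
The second bound uses $\mathbb E\rho^4=2/\lambda^2$ and $p/\sqrt\lambda\to0$.

*Step 3: conclusion.* By (5) and Lemma A.2 with $\eta=Cp/\lambda$,
$$\mathbb E_*g^2\le\kappa^{-2}\exp\{4(1+\eta)n\beta^2\}\qquad\text{whenever }\eta\le1.$$

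For Theorem 3.2, take $p=(m+m^{2/3})/n$. Then $\kappa\to1$, $\lambda\to0$ and $\eta\to0$. By (6), the exponent is at most $(2+o(1))m^4/(nk^2)$.

For Theorem 3.1(a), take $p=m/n$ and $k_0=\lceil C(m+m^2/\sqrt n)\rceil$. Then $\eta\le1$, and $n\beta^2\le C(np^4+np^4/\lambda^2)\le C$. Also $m+m^2/\sqrt n\le2K$ in this range. ∎

### A.4. Proof of Theorem 3.1(a) for $m\ge n^{3/4}$

Take $p=m/n$, so that $np^4\ge1$. For a large absolute constant $C_1$, put
$$J=\Big\lceil\frac{5\log n}{\log(1/p)}\Big\rceil,\qquad\lambda=C_1J\big(J+\log(np^4)\big).$$
If $p\le n^{-1/5}$, then $J\le25$. Otherwise $\log(\sqrt np^2)\ge(\log n)/10$ and $J\le9\log n$. In both cases $J\le C\log(1+\sqrt np^2)$, and so $n\lambda\le CC_1K$. In the next two lemmas and in Step 1 below, the constants $C$ do not depend on $C_1$.

The basic weights work well for multiplicities above $J$. Smaller multiplicities will be identified almost exactly.

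**Lemma A.3.** *Let $1\le c\le n$ and $Y\sim\mathrm{Poi}(\lambda c)$, and write $A_j=A_j(Y)$.*

*(i) $\|A_j\|\le Ce^{c/25}\bar b_c(j)$, where $\bar b_c(j)=b_c(j)$ for $j\le c$ and $\sum_{j>c}\bar b_c(j)\le2p^{c+1}$.*

*(ii) $\sum_{j\le3c/4}\operatorname{Var}(A_j)/b_c(j)\le C/\lambda$.*

*(iii) If $c>J$, then $\sum_{j>3c/4}\|A_j\|\le Cn^{-1/2}$.*

*Proof.* (i) By (3) with $x=49/50$,
$$\prod_{l=1}^c(1+\rho/l)=\binom{c+\rho}c\le50e^{c/49+4\rho}.$$
For $j\le c$,
$$\frac{b_{c+\delta}(j)}{b_c(j)}=q^\delta\prod_{i<j}\Big(1+\frac\delta{c-i}\Big),\tag{7}$$
which has modulus at most $2^\rho\binom{c+\rho}c$. For $j=c+1+N\le n+1$, expanding the binomial coefficient gives
$$|b_{c+\delta}(j)|\le2^{\rho+1}\rho\binom{c+\rho}c\binom{N+\rho}Nt^N\,p^{c+1}\,\frac{c!\,N!}{j!}.$$
Here $c!N!/j!\le1/\{j(N+1)\}$. Also $\binom{N+\rho}Nt^N\le2e^{J\rho}$. For $t\le1/2$ this follows from (3). For $t>1/2$ it follows from $t\le1$ and $\sum_{l\le N}1/l\le1+\log n\le J$.

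The same estimates hold with any $s\le p$ in place of $p$, so (1) covers $\star$. Put $\bar b_c(\star)=p^{c+1}$ and $\bar b_c(c+1+N)=p^{c+1}/\{(N+1)(N+2)\}$. Then for all $j\in\mathcal J$,
$$|b_{c+\delta}(j)|\le Ce^{c/49+(J+6)\rho}\,\bar b_c(j).$$
With $v=c/\lambda$, the inequality $2a\rho\le\rho^2/(2v)+2a^2v$ gives $\|e^{a\rho}\|\le\sqrt2e^{a^2v}$. Since $(J+6)^2/\lambda\le1/52$ for large $C_1$, part (i) follows from (2).

(ii) We have $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$ for complex $x$. So the squared modulus of (7) is at most $\exp(2a_j\operatorname{Re}\delta+s_j\rho^2)$, where
$$a_j=\log q+\sum_{i<j}\frac1{c-i},\qquad s_j=\sum_{i<j}\frac1{(c-i)^2}.$$
For $j\le3c/4$ we have $s_j\le12/c$ and $|a_j|\le4(|j-pc|+1)/c$. The Gaussian integral of this bound is
$$\frac1{1-s_jv}\exp\Big(\frac{a_j^2v}{1-s_jv}\Big)\le\exp\Big\{\frac C\lambda(1+\xi_j)\Big\}\le1+\frac C\lambda e^{1+\xi_j},\qquad\xi_j=\frac{(j-pc)^2}c.$$
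Hence $\operatorname{Var}(A_j)/b_c(j)\le(C/\lambda)b_c(j)e^{1+\xi_j}$. Hoeffding's inequality gives $\sum_jb_c(j)e^{\xi_j}\le3$, which proves (ii).

(iii) For $p\le1/2$, Chernoff's bound gives
$$\mathbb P\{\mathrm{Bin}(c,p)\ge3c/4\}\le(256p^3q/27)^{c/4}\le p^{c/6}.$$
Since $e^{1/25}\le p^{-1/15}$, part (i) bounds the sum by $Cp^{c/10}\le Cn^{-1/2}$. ∎

**Lemma A.4.** *Put $\tau=3e^{-\lambda/(160J)}$. There are real functions $H_1,\dots,H_J$ with $H_a(0)=0$ such that, for $1\le c\le n$ and $Y\sim\mathrm{Poi}(\lambda c)$,*
$$\mathbb EH_a(Y)=1\{c=a\},\qquad\operatorname{sd}H_a(Y)\le\tau e^{-c}.$$

*Proof.* For $l\ge1$, define the real function
$$D_l(y)=\frac1{2\pi}\int_{-\pi}^\pi e^{-sl}(1+s/\lambda)^y\,d\varphi,\qquad s=-2+\mathrm i\varphi .$$
Then $D_l(0)=0$ and $\mathbb ED_l(Y)=1\{c=l\}$. Moreover $\mathbb E|1+s/\lambda|^{2Y}=e^{c(-4+|s|^2/\lambda)}\le e^{-2c}$, so $\|D_l(Y)\|\le e^{2l-c}$.

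We use the $D_l$ to remove the bias of rounding. Let $I_a(y)=1\{|y/\lambda-a|<1/2\}$ and $\epsilon_a(c)=1\{c=a\}-\mathbb EI_a(Y)$. Then $|\epsilon_a(c)|$ is the probability that $I_a(Y)\ne1\{c=a\}$. That event forces $|Y-\lambda c|\ge\lambda d/2$, where $d=\max(|c-a|,1)$.

Put $L=\lambda/(20J)$, so that $L\ge12J$ for large $C_1$. The Poisson tail bound and the inequality $c\le J+d$ give
$$|\epsilon_a(c)|\le2\exp\Big\{-\frac{\lambda d^2}{8(c+d/2)}\Big\}\le2e^{-Ld}\le2e^{-L/4-3c}.$$
Set $H_a=I_a+\sum_{l=1}^n\epsilon_a(l)D_l$. It has the required mean, and its standard deviation is at most
$$|\epsilon_a(c)|^{1/2}+\sum_l|\epsilon_a(l)|e^{2l-c}\le3e^{-L/8-c}.\qquad∎$$

*Step 1: corrected weights.* For independent $Y,Y'\sim\mathrm{Poi}(\lambda c)$, define
$$W_j(Y,Y')=A_j(Y)+\sum_{a=1}^JH_a(Y')\{b_a(j)-A_j(Y)\}.$$
These weights sum to one and have mean $b_c$. Also $W(0,0)$ is the point mass at $0$.

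Write $W=A^\circ+\Delta$, where $A^\circ=b_c$ if $c\le J$, $A^\circ=A(Y)$ if $c>J$, and
$$\Delta_j=\sum_a\big(H_a(Y')-1\{c=a\}\big)\{b_a(j)-A_j(Y)\}.$$
By independence and the two lemmas,
$$\|\Delta_j\|\le\tau e^{-c}\sum_{a\le J}\big\{b_a(j)+Ce^{c/25}\bar b_c(j)\big\}.$$
For $j=0,1$ this is at most $C\tau J^2e^{-c/2}p^j$, while $b_c(j)\ge2^{-c}p^j$. For the other indices, $\sum_{j\ge2}b_a(j)\le J^2p^2$ and $\sum_{j\ge2}\bar b_c(j)\le3c^2p^2$. Thus
$$\sum_{j\le1}\frac{\|\Delta_j\|^2}{b_c(j)}\le C\tau^2J^4,\qquad\sum_{j\ge2}\|\Delta_j\|\le C\tau J^3p^2.$$
By taking $C_1$ large, we can make $\tau J^3\sqrt{np^4}$ smaller than any given constant. Now set
$$\alpha_j=\operatorname{sd}(A_j^\circ)1\{j\le3c/4\}+\|\Delta_j\|1\{j\le1\},$$
$$\beta_j=\operatorname{sd}(A_j^\circ)1\{j>3c/4\}+\|\Delta_j\|1\{j\ge2\}.$$
By Lemma A.3(ii) and (iii), the hypotheses of Lemma A.2 hold for every $c$, with $\eta=1$ and $\beta=Cn^{-1/2}$. We now fix $C_1$.

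*Step 2: an estimator from Poisson resamples.* Draw two independent resamples of independent sizes $N,N'\sim\mathrm{Poi}(n\lambda)$. Let $v_1,\dots,v_r$ be the distinct data values, with multiplicities $c_i$. Their counts $Y_i,Y_i'$ in the two resamples are independent $\mathrm{Poi}(\lambda c_i)$ variables. Put
$$G=\sum_j\tilde h(v^j)\prod_iW_{j_i}(Y_i,Y_i').$$
A value that is never drawn contributes only through $j_i=0$, with weight one. So $G$ is a Borel function of the two resamples alone. By (4), $\mathbb EG=U_h$. By Lemma A.2 and $r\le n$, we have $\mathbb EG^2\le C$.

*Step 3: a kernel of fixed degree.* Let $k_0=\lceil2e^2n\lambda\rceil$, so that $\mathbb P(N+N'>k_0)\le e^{-k_0}$. Given $k_0$ draws, use the first $N$ and the next $N'$ as the two resamples. Let $g_0$ be the average of $G\,1\{N+N'\le k_0\}$ over $N$ and $N'$. Then $\mathbb E_*g_0^2\le C$, and the Cauchy–Schwarz inequality gives $|U_h-V_{g_0}|\le Ce^{-k_0/2}$.

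The difference $U_h-V_{g_0}$ is a symmetric function of $n$ observations, and hence a $U$-statistic of degree $n$. By Lemma 2.1, it is represented by a kernel of degree $n\le k_0$ that is bounded by $C4^ne^{-k_0/2}\le C$. Adding this kernel to $g_0$ gives an exact representation of degree $k_0\le CK$ with bounded second moment. ∎

### A.5. The Lower Bounds in Theorems 3.1 and 3.2

From here on, $\lambda=k/n$ and $p=m/n$. Let $z^0$ have distinct values $v_i$ with multiplicities $c_i\ge1$. For an integer vector $u$ with $\sum u_i=0$ and $u_i\ge-c_i$, let $z^u$ have multiplicities $c_i+u_i$. For a signed measure $\mu$ of total mass one on such vectors, put
$$Q=\iint\exp\Big(\lambda\sum_i\frac{u_iu_i'}{c_i}\Big)\,d\mu(u)\,d\mu(u').$$

Let $L_u$ be the likelihood ratio of $k$ draws from $z^u$ against $k$ draws from $z^0$, and let $L_\mu=\int L_u\,d\mu$. Under $z^0$,
$$\mathbb E_*L_uL_{u'}=\Big(1+\frac1n\sum_i\frac{u_iu_i'}{c_i}\Big)^k.$$
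Every power of $\sum_iu_iu_i'/c_i$ has a nonnegative integral against $\mu\otimes\mu$, and $\binom kd\le k^d/d!$. Hence $\mathbb E_*L_\mu^2\le Q$. Since $\mathbb E_*L_\mu=1$, the Cauchy–Schwarz inequality gives
$$\Big(\int V_g(z^u)\,d\mu\Big)^2\le Q\,\mathbb E_*g^2,\tag{8}$$
$$\Big(\int V_g(z^u)\,d\mu-V_g(z^0)\Big)^2\le(Q-1)\,\mathbb E_*g^2.\tag{9}$$
We write $\pi_c=(m)_{c+1}/(n)_{c+1}$.

**Proof of Theorem 3.1(b).** We may assume $n$ is large. Suppose $g$ has both stated properties. If $|\int U_h(z^u)\,d\mu-U_h(z^0)|\ge1$, then (9) gives $Q\ge9/8$, and so $\log Q\ge1/9$.

First let $m\ge4$. Let $z^0$ consist of $\ell=\lceil n/m\rceil$ ones and $n-\ell$ zeros, and let $\mu$ be concentrated on the all-zero data set. Take $h=1$ if some argument equals one, and $h=-1$ otherwise. Then $U_h(z^0)\ge0$, while $U_h=-1$ on the all-zero data set. Also $\log Q\le2\lambda\ell\le4k/m$. Hence $k\ge m/36$, which is trivially true for $m<4$ as well. This settles the case $m<3\sqrt n$, where $K\le Cm$.

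Next fix $c\ge1$, put $s=\lfloor n/(2c)\rfloor$, and suppose $\epsilon=1/(s\pi_c)\le1$. Take $h=1$ if some value occurs more than $c$ times among the arguments, and $h=-1$ otherwise. Let $z^0$ contain $s$ pairs of values, each value having multiplicity $c$. Fill the remaining places with further distinct values. Then $U_h(z^0)=-1$.

Under $\mu$, each pair independently changes its multiplicities to $(c+1,c-1)$ or $(c-1,c+1)$, with probability $\epsilon/2$ each. Let $X$ count the values that occur $c+1$ times in a subsample of size $m$ from $z^u$. Then $\mathbb EX=1$ and $\mathbb EX(X-1)\le1$, so $\mathbb P(X\ge1)\ge1/2$. Thus $\int U_h(z^u)\,d\mu\ge0$. On the other hand,
$$\log Q=s\log\{1+\epsilon^2(\cosh(2\lambda/c)-1)\}\le\frac{2(e^{\lambda/c}-1)^2}{s\pi_c^2}.$$
It follows that
$$\lambda\ge c\log\big(1+\pi_c\sqrt{s/18}\big).\tag{10}$$

If $3\sqrt n\le m\le n^{0.9}$, take $c=1$. Then $s\ge n/3$ and $\pi_1\ge p^2/2$, so $\epsilon\le1$. Now (10) gives $\lambda\ge\frac1{15}\log(1+\sqrt np^2)$. Since $\log n/\log(n/m)\le10$ in this range, $k\ge K/C$.

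If $m>n^{0.9}$, take $c+1=\lfloor\log n/\{4\log(2n/m)\}\rfloor$, which is at least $2$. Then $\pi_c\ge(m/2n)^{c+1}\ge n^{-1/4}$ and $s\ge n/\log n$, so $\epsilon\le1$. Now (10) gives
$$\lambda\ge\frac c5\log n\ge\frac{\log^2n}{C\log(n/m)},$$
and again $k\ge K/C$. ∎

**Proof of the lower bound in Theorem 3.2.** Let $z^0$ have no ties, and let $h=(-1)^{m-D}$. Fix an integer $\ell\ge2$, and form $s=\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ observations.

In each block, give weight $1+\epsilon$ to making no change. Give weight $-\epsilon$ to choosing a uniform ordered pair of distinct observations and overwriting the second by the first. Let $\mu$ be the product of these signed measures.

For a fixed set of $m$ indices, let $x_b\in[0,1]$ be the fraction of the pairs in block $b$ that it contains. The $\mu$-integral of $h$ on this set is $\prod_b(1+2\epsilon x_b)$. Over a uniform choice of the set, $x_b$ has mean $\pi_1$. Jensen's inequality and the bound $\log(1+2\epsilon x)\ge x\log(1+2\epsilon)$ give
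$$\int U_h(z^u)\,d\mu\ge\exp\{s\pi_1\log(1+2\epsilon)\}.$$

The inner product $X$ of two independent overwriting vectors in one block is symmetrically distributed, with $|X|\le2$ and $\mathbb EX^2=4/(\ell-1)$. Since $\lambda\to0$,
$$\log Q=s\log\{1+\epsilon^2(\mathbb Ee^{\lambda X}-1)\}\le(2+o(1))\frac{s\epsilon^2\lambda^2}{\ell-1}.$$
Choose $\epsilon=(\ell-1)\pi_1/\lambda^2$, which tends to zero because $m/k\to0$. For any representing kernel $g$, (8) yields
$$\log\mathbb E_*g^2\ge(2+o(1))\,s(\ell-1)\frac{\pi_1^2}{\lambda^2}=(2+o(1))\Big(1-\frac1\ell\Big)\frac{m^4}{nk^2}.$$
As $\ell$ is arbitrary, the result follows. ∎

### A.6. Proof of Proposition 3.3

Take $s=\lfloor n/3\rfloor$ pairs of values. In each pair, a fair coin decides which value occurs twice, and the other occurs once. Fill the remaining places with further distinct values.

Put $M=\lfloor s\pi_1/2\rfloor$, so that $M\ge n^{2\gamma}/7$ for large $n$. Consider the event that a sample has at least $M$ repeated values, all of which occur twice in the data. For a true subsample, the relevant inclusion indicators are negatively correlated, so this event has probability $1-o(1)$ by Chebyshev's inequality. The output of the rule must therefore satisfy it with probability at least $1/2-o(1)$.

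Let $Y$ be the largest count of any value among the $k$ draws. Given the draws, the coins are independent, and each outcome of each coin has posterior probability at least $2^{-Y-1}$. Also $\mathbb P(Y\ge j)\le n(2e\lambda/j)^j$. If $\lambda\le c_\gamma\log n$ with $c_\gamma$ small, it follows that $2^Y\le n^\gamma$ with probability $1-o(1)$.

The event requires correct guesses of $M$ coins. Its probability is thus at most $o(1)+(1-n^{-\gamma}/2)^M=o(1)$, a contradiction. ∎

### A.7. Proof of Theorem 4.2

Suppose $k/K\to\infty$, and take $\hat\theta=g$ from Theorem 3.1(a). Hoeffding's bound $\operatorname{Var}U_h\le(m/n)\operatorname{Var}h$ [8] gives $\mathbb E(g-\theta)^2\le CK/k+m/n\to0$.

For the converse we need an inequality for random permutations.

**Lemma A.5.** *Let $u,u'\in\mathbb R^n$ have zero sums, and let $v$ be a uniformly random permutation of $u'$. Then*
$$\log\mathbb Ee^{\lambda\langle u,v\rangle}\le\frac2n\sum_{i,l}\{\cosh(4\lambda u_iu_l')-1\}.$$

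*Proof.* We have $\sum_{i<j}(u_i-u_j)(v_i-v_j)=n\langle u,v\rangle$. A uniform matching $\mathcal M$ with $\lfloor n/2\rfloor$ pairs contains each pair with the same probability, which is at least $1/n$. Apply Jensen's inequality over $\mathcal M$, and then average over swaps of $v$ within pairs. This gives
$$\mathbb Ee^{\lambda\langle u,v\rangle}\le\mathbb E\prod_{\{i,j\}\in\mathcal M}\cosh\big\{4\lambda(|u_i|\vee|u_j|)(|v_i|\vee|v_j|)\big\}.$$
A uniformly permuted vector is negatively associated [9]. In particular, for nonnegative increasing functions of disjoint sets of its coordinates, the mean of the product is at most the product of the means. Apply this to $(|v_i|)$, given $\mathcal M$. The factor for $\{i,j\}$ has mean at most
$$1+\frac2n\sum_{a\in\{i,j\}}\sum_l\{\cosh(4\lambda u_au_l')-1\},$$
and the lemma follows. ∎

Now suppose $k/K\to0$, which forces $m\to\infty$. Take $h=1$ if two arguments are tied, and $h=-1$ otherwise. Let $F_0$ be uniform on $[0,1]$, so that $\theta=-1$. Let $F_1$ be uniform on $N=\lceil\epsilon m^2\rceil$ atoms drawn independently from $F_0$, where $\epsilon\to0$ sufficiently slowly. Under $F_1$ we have $\theta\ge1-2e^{-m(m-1)/(2N)}\to1$.

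It suffices to show that the laws of the resample under $F_0$ and under the random $F_1$ are $o(1)$ apart in total variation. We may argue along subsequences.

If $k=o(m)$, the two resamples can be coupled to agree unless two of the drawn observations share an atom. This has probability at most $k^2/N\to0$.

Otherwise we may assume that $k/m$ is bounded below. Then $m/\sqrt n\to\infty$, and we can take $N\ge n$. With $x=m^2/n^{3/2}$, we also have $\lambda=o(\log(1+x))$.

Under the random $F_1$, the data consist of $n$ independent uniform values with multiplicities $1+u_i$, where $u$ is exchangeable and independent of the values. Under $F_0$ the same description holds with $u=0$. We condition on the values.

Since $|u|^2$ is twice the number of tied pairs, $\mathbb E|u|^2\le n^2/N\le\sqrt n/(\epsilon x)$. Some multiplicity reaches $j$ with probability at most $n(n/N)^{j-1}/j!$. Put $M=3$ if $m\ge n^{0.7}$, and $M=\log n$ otherwise. Then, with probability $1-o(1)$,
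$$|u|^2\le\frac{\sqrt n}{\epsilon^2x}\qquad\text{and}\qquad\max_i|u_i|\le M.$$

Let $\mu$ be the law of $u$ given this event. It is still exchangeable. Since $(\cosh y-1)/y^2$ increases in $|y|$, Lemma A.5 gives
$$\log Q\le\frac{2\{\cosh(4\lambda M^2)-1\}}{M^4\epsilon^4x^2}.$$
If $x$ is bounded, then $\lambda=o(x)$ and $\lambda M^2\to0$, so the right side is $O(\lambda^2/(\epsilon^4x^2))$. If $x\to\infty$, then $M=3$, and the right side is at most $x^{-2+o(1)}/\epsilon^4$. In both cases it tends to zero when $\epsilon\to0$ slowly enough.

Hence $\mathbb E_*(L_\mu-1)^2\le Q-1\to0$, which gives the total variation claim and $R\to1$. The statement for $k=n$ follows from the formula for $K$. ∎

## References

[1] Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* **14** 187–214.

[2] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24** 265–272.

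[3] Buja, A. and Stuetzle, W. (2006). Observations on bagging. *Statist. Sinica* **16** 323–351.

[4] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

[5] Freedman, D. (1977). A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* **72** 681.

[6] Friedman, J. H. and Hall, P. (2007). On bagging and nonlinear estimation. *J. Statist. Plann. Inference* **137** 669–683.

[7] Gavalakis, L., Johnson, O. and Kontoyiannis, I. (2024). Finite de Finetti bounds in relative entropy. arXiv:2407.12921.

[8] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[9] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

[10] Lee, A. J. (1990). *U-Statistics: Theory and Practice.* Marcel Dekker, New York.

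[11] Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* **17**.

[12] Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54** 4750–4755.

[13] Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* **16** 232–292.

[14] Shieh, G. S. (1994). Infinite order V-statistics. *Statist. Probab. Lett.* **20** 75–80.

[15] Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* **113** 1228–1242.

[16] Wu, Y. and Yang, P. (2018). Sample complexity of the distinct elements problem. *Math. Stat. Learn.* **1** 37–72. arXiv:1612.03375.

[17] Zhou, Z., Mentch, L. and Hooker, G. (2019). $V$-statistics and variance estimation. arXiv:1912.01089.
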